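# A Short Proof for $L_1$ Isotonic Smoothing on Trees via Interpolation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Chakrabarti, Kumar, and Punera that their dynamic program, with a slip in its root step corrected, solves $L_1$ isotonic regression on a rooted tree with a nonnegative penalty per segment. The proof has two steps. The first extends the computed tables by linear interpolation, which gives one inequality per node and one per edge. The second adds these inequalities. No median argument, subtree exchange, or induction is needed. The proof allows nonnegative node-specific weights and penalties, and the algorithm can be implemented with $O(n^2)$ arithmetic operations on a tree of $n$ nodes.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

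**Keywords:** Isotonic regression, tree segmentation, dynamic programming, interpolation

## 1. INTRODUCTION

Scores attached to the nodes of a tree are often expected to grow from the root to the leaves, and to be constant over large regions. Chakrabarti, Kumar, and Punera [3] met this situation when detecting templates in webpages. They asked for monotone scores that minimize the $L_1$ distance to the output of a classifier plus a penalty for each constant segment. Their main theorem [3, Theorem 5] states that a dynamic program finds such scores, and they bound its running time by $O(n^2\log n)$ and its space by $O(n^2)$.

The difficulty is that the program tries only the input scores as values, whereas its output must compete with all real-valued solutions. The natural approach, taken in [3], is to study the structure of an optimal solution. First, one moves its segments toward their medians, to show that the input scores suffice. Second, one exchanges solutions on subtrees, to show that optimal solutions have optimal parts. Finally, one works up the tree to identify the table entries with optimal costs. Written out in full, this approach must also show that the discontinuous cost attains its minimum, and must deal with medians and optima that are not unique.

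In this paper we prove the theorem without examining an optimal solution.

**Main contributions.** Our contribution is a direct proof of optimality, for any nonnegative weights and penalties and any way of breaking ties. It rests on one observation: the properties of the tables that yield a lower bound are all preserved by linear interpolation. They therefore hold for every real value. Summed over the tree, they bound the cost of every monotone solution from below, and the output of the program meets the bound. Both structural lemmas of [3] and the induction over subtrees become unnecessary, and no outside result is used.

The recurrence we analyze is that of [3]. Its published pseudocode has a slip at the root, which must be corrected for the theorem to hold; Section 5.1 gives the correction. A standard running minimum replaces the heap of [3] and lowers the running time to $O(n^2)$.

## 2. RELATED WORK

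The relevant work concerns either the problem or the proof technique.

**Isotonic regression.** Angelov et al. [1] studied weighted $L_1$ isotonic regression without penalties, and Rote [12] gave a simple dynamic program for the unpenalized problem on a path, based on convexity. Segment penalties destroy this convexity. Hardwick and Stout [6] and Hocking et al. [7] treat paths with a prescribed number of segments. Punera and Ghosh [11] apply isotonic smoothing to hierarchical classification.

**Exactness of dynamic programs.** Apart from [3], the closest work is that of Storath et al. [13, 14], on paths without order constraints and with total variation or jump penalties. They too first prove that the data values suffice, and then solve the finite problem. Kolmogorov et al. [8] avoid this reduction on trees by computing exact cost functions of a real variable, and prove correctness by induction and exchange. They must then track new breakpoints, for which their bound is exponential when the penalty is truncated. Our functions are only lower bounds, and have no breakpoints other than the input scores.

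**Lower bounds from tables.** Both of our tools are known in other settings. Summing local inequalities so that the tables cancel is the usual weak duality, or reparameterization, argument for graphical models; see Wainwright et al. [15]. Lovejoy [9] interpolated grid values to bound a dynamic program with continuous states. Piecewise linear dual functions are used to relax continuous labeling problems in [2, 5, 10]. The running minimum is a simple case of the distance transforms of Felzenszwalb and Huttenlocher [4]. What we add is the observation that interpolating the tables of [3] gives an exact certificate, and with it the whole theorem. We have not seen this proof elsewhere.

## 3. FRAMEWORK

Let $T$ be a tree with $n$ nodes and root $r$. We write $\text{parent}(i)$ for the parent of a node $i\ne r$, and $\text{child}(i)$ for the set of children of a node $i$. Each node has a score $x(i)\in[0,1]$, a weight $w_i\ge0$, and a penalty $\gamma_i\ge0$. The symbol $[P]$ is $1$ if $P$ holds and $0$ otherwise.

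A function $y:T\to[0,1]$ is *monotone* if $y(\text{parent}(i))\le y(i)$ for all $i\ne r$. Its *cost* is

$$c(y)=\gamma_r+\sum_{i\ne r}\gamma_i\,[\,y(i)\ne y(\text{parent}(i))\,]+\sum_{i\in T}w_i\,|x(i)-y(i)|.$$

PROBLEM 1 (REGULARIZED TREE ISOTONIC REGRESSION [3]). *Find a monotone $y$ of minimum cost.*

In [3] the penalty is charged wherever a "compressed score" is defined. These places are exactly the root and the nodes whose value differs from their parent's, so the two costs agree. The theorem there is stated for $w_i=1$ and $\gamma_i=\gamma$, and is applied with node-specific weights and penalties.

## 4. ISOTONIC SMOOTHING

In this section we state the dynamic program and prove that it is optimal.

Let $X=\{x(i)\mid i\in T\}$. Each node $i$ has three tables $F_i,M_i,G_i$, indexed by $X$. Informally, $F_i(t)$ prices the subtree of $i$ when $i$ has value $t$, and $G_i(t)$ prices it when the parent of $i$ has value $t$. The proof uses only the formulas below.

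> **Algorithm SMOOTH** $(T,x,w,\gamma)$
>
> 1. For each node $i$, children before parents, and each $t\in X$ in decreasing order, set
>
> $$\begin{aligned}F_i(t)&=w_i\,|x(i)-t|+\sum_{j\in\text{child}(i)}G_j(t),\\ M_i(t)&=\min\{F_i(u)\mid u\in X,\ u\ge t\},\\ G_i(t)&=\min\{F_i(t),\ \gamma_i+M_i(t)\}.\end{aligned}$$
>
> 2. Let $z(r)$ be any $t\in X$ minimizing $F_r(t)$.
>
> 3. For each $i\ne r$, parents before children, put $s=z(\text{parent}(i))$ and let $z(i)$ be any $t\in X$ with
>
> $$t\ge s\quad\text{and}\quad G_i(s)=F_i(t)+\gamma_i\,[t\ne s].$$

The choice in step 3 is always possible. If $G_i(s)=F_i(s)$, take $t=s$. Otherwise $G_i(s)=\gamma_i+F_i(t)<F_i(s)$ for some $t\ge s$ in $X$, and $t\ne s$ because $\gamma_i\ge0$. The output $z$ is monotone by construction.

THEOREM 2. *For nonnegative weights and penalties, every output $z$ of Algorithm* SMOOTH *solves Problem 1.*

PROOF. Extend every table to $[0,1]$, making it linear between consecutive points of $X$ and constant beyond the first and last. The value at a point $t$ is then a weighted average of at most two entries, with the same weights for all tables. Hence the extension preserves sums of tables and inequalities between tables. It also keeps a nondecreasing table nondecreasing.

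We claim that for every node $i$ and all $s\le t$ in $[0,1]$,

$$F_i(t)\le w_i\,|x(i)-t|+\sum_{j\in\text{child}(i)}G_j(t),\tag{1}$$

$$G_i(s)\le F_i(t)+\gamma_i\,[t\ne s].\tag{2}$$

On $X$, (1) is an equality. Since $x(i)\in X$, both sides are linear between consecutive points of $X$, so equality persists there. As $t$ moves outward from the first or last point, $|x(i)-t|$ grows and the tables stay constant. This proves (1).

On $X$, and hence on $[0,1]$, we have $G_i\le F_i$, $G_i\le\gamma_i+M_i$, and $M_i\le F_i$, and $M_i$ is nondecreasing. The first inequality gives (2) when $s=t$. When $s<t$,

$$G_i(s)\le\gamma_i+M_i(s)\le\gamma_i+M_i(t)\le\gamma_i+F_i(t).$$

Now let $y$ be any monotone function. Add (1) over all $i$ and (2) over all $i\ne r$, taking $t=y(i)$ and $s=y(\text{parent}(i))$. For each $i\ne r$, the terms $F_i(y(i))$ and $G_i(y(\text{parent}(i)))$ occur once on each side and cancel. What remains is

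$$F_r(y(r))\le c(y)-\gamma_r.$$

For $y=z$, steps 1 and 3 make every inequality in this sum an equality. By step 2, $F_r(z(r))$ is the least entry of $F_r$, so it is at most any average of entries. Therefore

$$c(z)=\gamma_r+F_r(z(r))\le\gamma_r+F_r(y(r))\le c(y).\qquad\square$$

**Complexity.** Let $m=|X|\le n$, and count arithmetic operations and comparisons at unit cost. The sorted list $X$ can be built by insertion in $O(nm)$ time. In step 1, $M_i$ is a running minimum, so node $i$ takes $O(m(1+|\text{child}(i)|))$ time. Steps 2 and 3 scan $X$ once per node. Since the tree has $n-1$ edges, both time and space are $O(nm)$, and hence $O(n^2)$.

## 5. DETAILS OF THE ALGORITHM

The proof is complete. In this section we match the algorithm with the published pseudocode, and note a consequence for other distances.

### 5.1 The published pseudocode

Take $w_i=1$ and $\gamma_i=\gamma$. The arrays of the procedure BUILDERROR in [3] are our tables under different names. With $s=x(j)$,

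$$\text{err}'(j)=\gamma+F_i(s)\ \text{ at an internal node } i,\qquad \text{err}(i,j)=G_i(s)\ \text{ for } i\ne r.$$

To see this, we check that the recurrences agree, reading an empty minimum as $+\infty$.

**Nodes other than the root.** At an internal node, the formula for $\text{err}'$ is our formula for $F_i$ plus $\gamma$. BUILDERROR then takes the smaller of $F_i(s)$ and $\gamma+\min\{F_i(u)\mid u\in X,\ u>s\}$. This is $G_i(s)$, since allowing $u=s$ adds only the candidate $\gamma+F_i(s)\ge F_i(s)$.

At a leaf, $G_i(s)=\min\{|x(i)-s|,\ \gamma+\max(0,s-x(i))\}$. This equals $\gamma$ if $x(i)-s>\gamma$ and $|x(i)-s|$ otherwise, which is the leaf rule of [3].

In both cases the stored index $\text{val}(i,j)$ points to a value attaining the minimum. Following these indices, as the procedure ISOTONESMOOTH does, is thus one way to carry out step 3.

**The root.** The root should receive a score minimizing $\text{err}'$. This is our step 2, and is evidently what [3] intends. As printed, however, $\text{err}(r,j)$ is a minimum over scores strictly above $x(j)$, and the root then receives $x(j)$ itself for the best $j$.

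This can fail. Let $\gamma>0$, and take a root of score $1$ with two leaves of scores $0$ and $1$. The printed rule gives the root the value $0$, for a total cost of $\gamma+1+\min(\gamma,1)$. The constant function $1$ costs only $\gamma+1$.

With the root step corrected, Theorem 5 of [3] is a special case of Theorem 2.

### 5.2 Other distances

The distance enters the proof only through (1), so the same argument covers other losses.

COROLLARY 3. *Let $X\subset[0,1]$ be a finite set containing $0$ and $1$, and let each $\ell_i:[0,1]\to\mathbb R$ be concave on every closed interval between consecutive points of $X$. Replace $w_i|x(i)-t|$ by $\ell_i(t)$ in the cost and in the algorithm. Then, for nonnegative penalties,* SMOOTH *run on $X$ returns a monotone function of minimum cost.*

PROOF. A concave function lies on or above its chords, so (1) holds with $\ell_i(t)$, with equality on $X$. The rest of the proof of Theorem 2 is unchanged. □

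For example, take $X$ to be the scores together with $0$ and $1$. The corollary then covers truncated absolute errors, as well as absolute errors that weight overestimates and underestimates differently.

## 6. CONCLUSIONS

We proved that the dynamic program of [3], with its root step corrected, solves regularized $L_1$ isotonic regression on trees for all nonnegative weights and penalties. The proof interpolates the tables and adds two families of inequalities. The earlier proof begins with an optimal solution and shows that its values can be taken from the input scores. Here, both the existence of an optimum and this property follow from the theorem.
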